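# Supervised Distributed Computing under Sybil Attacks: Near-Linear Speedup for Sufficiently Parallel Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised distributed computing, a reliable supervisor that never touches the data schedules a task graph on untrusted workers, who are able to verify task outputs. Known solutions tolerate any constant fraction of adversarial workers. If only $h$ out of $P$ workers are honest, however, they cost the honest workers on the order of $P/h$ operations per task or more. An adversary with many identities can thereby cancel the benefit of parallelism.

We show that this cost can be made *additive*. Consider a synchronous system with a fixed but unknown set of $h\ge1$ honest workers, where a worker can send, verify and compute one data item per round. We execute every task graph of size $W$, depth $D$ and bounded indegree with $\tilde O(W+P)$ operations of honest workers and in $\tilde O((W+DP)/h)$ rounds, with high probability. If $W/D\ge P$, the honest workers therefore reach their full parallel speed up to a polylogarithmic factor, *however small a fraction of the system they are*.

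We also prove two lower bounds for indivisible data items. For task graphs with one final task, near-linear speedup requires $\tilde\Omega(P)$ honest operations. On some task graphs with $W/D\approx h$, the adversary can force a slowdown of $\tilde\Omega((P/h)^{1/5})$.

## 1 Introduction

A master that hands out tasks to volunteers usually has to receive and check all results itself. Supervised distributed computing [3] removes this bottleneck. Results travel directly between workers, the receiving workers check them, and the central party only schedules. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann [4] recently showed that this works efficiently for any constant fraction $\beta<1$ of adversarial workers.

In an open system, nothing keeps $\beta$ bounded away from 1, because one attacker can register under many names. This is known as a *Sybil attack* [11]. Suppose that one worker in $K$ is honest. A task must then be given to about $K$ workers before an honest one is among them. This alone is harmless, since the honest workers do not pay for the others. The trouble starts when the output is needed. An honest worker now faces $K$ alleged copies, and the supervisor cannot tell it which one is real. In the algorithm of [4], the worker checks them one by one. With $h$ honest workers among $P=Kh$, the speedup is thus at most of order $h/K=h^2/P$. It disappears when the adversary has $h^2$ identities.

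We ask whether this loss is necessary. On $h$ reliable processors, a computation of size $W$ and depth $D$ takes $O(W/h+D)$ time by Brent's theorem [7]. Can $h$ honest workers come close to this when they are hidden among far more adversarial ones and must pay for everything they send or check? We show that they can if the computation is sufficiently parallel, and that some such condition is needed. We first describe the model and the related work.

### 1.1 Supervised Distributed Computing Paradigm

Following [3, 4], there are a *supervisor*, a read-only *source*, a *target* and a set of *workers*. The first three are reliable. The supervisor knows a directed acyclic *task graph* $G=(V,E)$. A task can be executed by a worker that holds the outputs of all its predecessors. *Initial* tasks have no predecessors and take an input from the source. *Final* tasks have no successors, and the computation is finished when the target has all their outputs.

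We write $n=|V|$ and $W=|V|+|E|$. The depth $D$ is the number of tasks on a longest path, and $d\ge1$ bounds the indegree. Inputs and outputs are called *items*. Items have unit size and are indivisible. Every task has one correct output. As in [4], we assume that the workers and the target can verify whether a given item is that output.

#### 1.1.1 Workers and Adversarial Model

There are $P\ge2$ workers. A set $H$ of $h\ge1$ of them is *honest*. Honest workers follow the protocol, stay until the end and keep the items they obtain. The adversary fixes $H$ before the computation starts and controls all other workers. It is computationally unbounded and sees the entire past and present, but not future random choices. The supervisor knows neither $H$ nor $h$.

The model of [4] offers an unlimited supply of sampled workers instead. Sampling $P$ workers there and retaining them gives an instance of our model.

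#### 1.1.2 Task Executions

Time proceeds in synchronous rounds. In a round, the supervisor may instruct each worker to send one item, to receive and verify one item, and afterwards to execute one task. Each of these counts as an *operation*, whether it succeeds or not. Workers ignore unscheduled messages, and transfers between honest parties never fail.

Instructions and reports have polylogarithmic length and contain no items. The source and the target may serve many workers in the same round, and we bound their total load. Unlike [4], we do not regard communication and verification as negligible, since they become the dominant cost as $P/h$ grows.

#### 1.1.3 Efficiency and Robustness Goals

The *honest work* is the total number of operations of honest workers. We aim for honest work close to $W$ and a runtime close to $W/h$. For bounded $d$, nothing better is possible, because the adversarial workers may simply remain idle.

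The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(WP)$, but no other dependence on $P/h$ or $d$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(WP)^{-c}$, where the constant $c$ can be chosen freely.

## 2 Related Work

Augustine, Scheideler and Werthmann [3] introduced the supervised paradigm and handled general task graphs when $\beta$ is small in terms of the degree. The algorithm of [4] handles every constant $\beta<1$ with $1+o(1)$ honest executions per task in expectation. As explained above, its verification cost grows at least linearly in $1/(1-\beta)$. Saad and Saia [15] evaluate circuits at low amortized cost by quarantining suspects, provided that less than a quarter of the parties are adversarial.

Several works allow an adversarial majority for problems without task dependencies. Fernández, Georgiou, Russell and Shvartsman [12] study independent tasks on Byzantine processors. Augustine et al. [5] let $h$ honest peers learn an $N$-bit array with $\tilde O(N/h)$ queries each, in a model where a peer can message all others in every round. Christiano [8] shows that honest users can do almost as well as if they interacted only with each other, when the interactions are proposed externally. Amir, Bunn and Ostrovsky [1] use cryptography to route efficiently from one honest sender to one honest receiver through a mostly malicious network. Another approach is to keep the adversary in the minority by charging for identities [13]. We need no such charge.

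Our runtime has the same form as the bound $O(W/h+DP/h)$ of Arora, Blumofe and Plaxton [2] for work stealing with $P$ processes of which $h$ run on average. There, the other processes merely sleep.

We use several known techniques. Never reusing a pair of parties that have contradicted each other is *dispute control* [6], and the remaining pairs form a *trust graph* [17]. Lemma 5 is a route-or-cut argument based on ball growing [14]. Arguments of this type, with the cost charged to the smaller side, are standard for graphs under deletions [9, 10]. Our slow stage resembles the access to replicated memory of Upfal and Wigderson [16].

### 2.1 Our Contributions

Our main result, Theorem 2, is an algorithm that works for every $h\ge1$. W.h.p., it needs

$$\tilde O(W+dP)\ \text{ honest work}\qquad\text{and}\qquad \tilde O\big((W+dDP)/h\big)\ \text{ rounds.}$$

For bounded $d$, a fake identity thus costs the honest workers only polylogarithmically many operations *over the entire computation*. If moreover $W/D\ge P$, both bounds are optimal up to polylogarithmic factors.

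The algorithm never decides who is honest. It runs a *trial* that marks at most half of the workers, and that can fail only if almost all honest workers get marked. It then repeats the trial on the marked workers alone. Every failure thus nearly doubles the density of honest workers.

In Appendix A, we show that neither of the terms involving $P$ can be dropped. On task graphs with one final task, near-linear speedup needs $\tilde\Omega(P)$ honest work (Theorem 10). Furthermore, no algorithm has runtime $\tilde O(W/h+D+(P/h)^{c})$ on all bounded-degree task graphs, for any constant $c$ (Theorem 11).

Our polylogarithmic factors are large, and each task is executed by polylogarithmically many honest workers. For constant $\beta$, the algorithm of [4] remains more economical.

## 3 Handling Any Number of Adversarial Workers

We first replace the outgoing edges of each task with more than two successors by a binary tree of tasks that only copy its output. This increases $W$ by a constant factor and $D$ by a factor $O(\log W)$. From now on, all outdegrees are at most 2. The *level* of a task is the number of tasks on a longest path ending in it. Edges may skip levels.

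To motivate the algorithm, consider a straw man. Give each task to a random committee that is large enough to contain honest workers, and let every worker remember who has failed to deliver to it. This limits futile downloads, but not uploads. The adversary can split its members of a committee into $P/h$ groups that refuse each other's items, and let each group claim that only the honest holders of an input will supply it. These few holders must then serve all groups.

We address this by routing items through a trust graph and removing workers that become a bottleneck. Such workers may well be honest, which is why the next trial uses precisely them. The removal creates a second problem, since the adversary can target all honest members of one committee. We therefore reveal a worker's tasks one at a time and let it complete a revealed task even after its removal. It does so by the expensive method of asking almost all holders, which each worker will need for only polylogarithmically many tasks.

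### 3.1 Algorithm Description

Let $\lambda=\lceil c_0\log_2(WP)\rceil$ for a sufficiently large constant $c_0$. In particular, $\lambda\ge\log_2P+2$. Let $\sigma=128\lambda$.

**Main loop.** The supervisor tries the guesses $h'=P,P/2,P/4,\dots$ and stops as soon as the target has all outputs. For a guess $h'$, it sets $g=\lfloor h'/\lambda\rfloor$.

- If $g<\sigma$, every worker performs the whole computation alone.
- Otherwise, $Q$ starts as the set of all workers. While $|Q|\ge g$, the supervisor runs $\mathrm{Trial}(Q,g)$ and replaces $Q$ by the set of workers marked in that trial.

**Setting up a trial.** A trial starts the computation from scratch with fresh randomness. Let $q=|Q|$ and

$$\rho=\sigma/g,\qquad \kappa=3\rho q,\qquad b=513\lambda,\qquad \Lambda=32\lambda^2+1,\qquad \Delta=32b\lambda^2\Lambda .$$

Here, $\rho$ is the probability of joining a committee and $\kappa$ bounds the committee size. The parameters $\Lambda$ and $\Delta$ bound the length and the congestion of routing paths. We also use the budgets

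$$B_1=68\lambda^2,\qquad B_2=\Delta\kappa+b\lambda,\qquad B_3=\Lambda\big(2\rho W+\lambda(d+1)+B_2\big),$$

$$R=d(8B_1+1),\qquad L=\kappa(4R+\sigma).$$

The supervisor draws a *trust graph* $\Gamma$ on $Q$ that contains each edge independently with probability $\rho$. The workers in $\Gamma$ are *active*. A worker leaves $\Gamma$ when it is *marked* or *dismissed*. Initially and after every change of $\Gamma$, all workers in components of size at most $g/2$ are dismissed. Dismissed workers do not count as marked.

For every worker $x\in Q$ and task $v$, there is a coin $\xi(x,v)$ that equals 1 with probability $\rho$. The supervisor tosses it only when needed. If it is tossed and equals 1, then $x$ *picks* $v$ and opens a *request* $(x,u)$ for every predecessor $u$ of $v$. The *committee* $A_v$ is the set of workers that have picked $v$ so far. A request stays open until it is *served* or *deferred*.

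The levels are processed in order, each in three stages.

**Fast stage.** The following *step* is repeated.

1. *Picking.* For each active worker, the supervisor tosses its remaining coins of this level one by one, as long as the worker has no open request. If no request is open afterwards, the stage ends.

2. *Screening.* Every worker $x$ with open requests presents one of them, say $(x,u)$, which stems from picking $v$. Let $C$ be the component of $x$. The request is *regular* if
$$|A_u\cap C|\ge\rho|C|/8\qquad\text{and}\qquad|A_v\cap C|\le8\rho|C| .$$
Otherwise the pick is called *irregular*, and all open requests of $x$ are deferred.

3. *Routing.* Each regular request $(x,u)$ is given a *provider* in $A_u\cap C$ by Lemma 4. The supervisor applies Lemma 5 to the pairs of provider and requester. It obtains paths in $\Gamma$ for some of the pairs, and a set $Z$ of workers.

4. *Forwarding.* The requested items are passed along these paths. Every worker after the provider reports whether it received the correct item. If all of them confirm, the request is served. Otherwise, the edge leading to the first worker that does not confirm is *blamed*. A regular request that is not served is a *miss* of its requester and stays open.

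5. *Removal.* Every worker has three counters, which run over the whole trial. They count its irregular picks, its misses, and the paths it has been on. The supervisor marks $Z$ and every worker whose $i$-th counter has reached $8B_i$ for some $i$. It removes the marked workers and the blamed edges from $\Gamma$. All open requests of workers that are no longer active are deferred.

**Slow stage.** All workers of $Q$ take part, active or not. A deferred request $(x,u)$ is *pending* as long as at least $\sigma/5$ members of $A_u$ have not been told to answer it. A worker is *heavy* if it lies in $A_u$ for more than $L$ pending requests $(x,u)$.

In a *sweep*, the supervisor first determines the pending requests and the heavy workers. For each pending $(x,u)$, it then tells every member of $A_u$ that is not heavy, and has not been told before, to send the output of $u$ directly to $x$. Sweeps are repeated until no request is pending.

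**Execution stage.** Every worker, active or not, executes the tasks it picked in this level, if it has their inputs. It reads the inputs of initial tasks from the source and sends the outputs of final tasks to the target.

In the unlikely event that a trial gets stuck or violates Property 1 or 3 of Lemma 1 below, the supervisor moves on to the next guess. The computation therefore always finishes.

### 3.2 Preliminaries for the Analysis

The analysis rests on the following lemma.

**Lemma 1 (Trial).** *For $q\ge g\ge\sigma$, $\mathrm{Trial}(Q,g)$ has the following properties w.h.p.*

1. *At most $q/2$ workers are marked.*
2. *If at least $g$ honest workers of $Q$ are never marked, the target receives all outputs.*
3. *The trial takes $\tilde O\big(W/g+dD+d(q/g)\min\{D,q\}\big)$ rounds.*
4. *The honest work is $\tilde O\big((1+h/g)(W+dq)\big)$. The source and the target handle at most $\kappa$ items per initial and final task, respectively.*

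We analyze the fast stage in Section 3.3 and the slow stage in Section 3.4. In Section 3.5, we prove Lemma 1 and derive the main theorem.

**Theorem 2.** *In the model of Section 1.1, for every task graph, every $h\ge1$ and every adversary, the algorithm delivers the correct outputs to the target. W.h.p., the honest work is $\tilde O(W+dP)$, the number of rounds is*

$$\tilde O\Big(\frac Wh+dD+\frac{dP}{h}\min\{D,P\}\Big)\ \subseteq\ \tilde O\Big(\frac{W+dDP}{h}\Big),$$

*and the source and the target handle $\tilde O(P/h)$ items per initial and final task, respectively. The supervisor computes in polynomial time and exchanges $\tilde O(1)$ bits per worker and round.*

We use two standard facts. First, let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. Then $\mathbb E[2^X]\le4^\mu$ and $\mathbb E[2^{-X}]\le2^{-\mu/2}$, so

$$\Pr[X\ge2\mu+t]\le2^{-t}\qquad\text{and}\qquad\Pr[X\le\mu/2-t]\le2^{-t}.\tag{1}$$

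Second, a set of transfers in which every worker sends at most $k$ items and receives at most $k$ items can be scheduled in $k$ rounds. This is König's edge coloring theorem for bipartite multigraphs.

For the analysis, we toss all unused coins after the trial, so that $\xi$ is a matrix of independent coins. For $X\subseteq Q$ and $I\subseteq V$, let $e(X,I)=\sum_{x\in X,v\in I}\xi(x,v)$. Let $w(v)=\operatorname{indeg}(v)+1$, so that $w(V)=W$.

**Lemma 3 (Random Choices).** *W.h.p., all of the following hold.*

*(a) Initially, $\Gamma$ has at most $\kappa q$ edges, and every set of $g$ workers contains more than $g/2$ workers that induce a connected subgraph.*

*(b) For all $X\subseteq Q$ and $I\subseteq V$,*
$$\tfrac12\rho|X||I|-\lambda(|X|+|I|)\ \le\ e(X,I)\ \le\ 2\rho|X||I|+\lambda(|X|+|I|).$$

*(c) For every task $v$, $e(Q,v)\le\kappa$ and $e(Q\cap H,v)\le2\rho h+\lambda$.*

*(d) If $I$ is a level or $I=V$, then $\sum_{v\in I}\xi(x,v)w(v)\le2\rho w(I)+\lambda(d+1)$ for every $x\in Q$.*

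*(e) For every task $v$, if more than $g/2$ coins $\xi(x,v)$ with $x\in H$ are tossed during the trial, then $|A_v\cap H|\ge\sigma/5$.*

*Proof.* The edge count in (a) and Properties (c) and (d) follow from (1) with $t=\lambda$ and a union bound. For (b), we take $t=\lambda(|X|+|I|)$ and note that there are at most $P^iW^j$ pairs with $|X|=i$ and $|I|=j$.

For the rest of (a), let $s=\lceil g/4\rceil$. Two fixed disjoint sets of size $s$ have no edge between them with probability at most $\exp(-\rho s^2)\le\exp(-32\lambda s)$. There are at most $P^{2s}$ such pairs, so w.h.p. all of them are joined by an edge. If all components induced by some $g$ workers had size at most $g/2$, we could group these components into two sets of size at least $g/4$ with no edge between them.

For (e), consider the first $\lceil g/2\rceil$ coins for $v$ that are tossed for honest workers. The adversary may influence whose coins these are, but that is settled before each toss. They are therefore independent, with total mean at least $\sigma/2$. By (1), their sum exceeds $\sigma/4-\lambda\ge\sigma/5$ except with probability $2^{-\lambda}$. ∎

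From now on we assume (a)–(e). The remaining analysis of a trial is deterministic and holds for every behavior of the adversary. Note that every component $C$ at the start of a step has more than $g/2$ workers, so

$$\rho|C|>64\lambda.\tag{2}$$

### 3.3 The Fast Stage

We first show that the routing in a step can be carried out.

**Lemma 4 (Providers).** *The regular requests of a step can be given providers such that every worker provides for at most $512\lambda$ requests.*

*Proof.* Fix a component $C$ and a set $X$ of regular requests in it. Let $I$ be the set of requested tasks and $Y=\bigcup_{u\in I}(A_u\cap C)$. By Hall's theorem, it suffices to show $|X|\le512\lambda|Y|$. Since $|X|\le|C|$, we may assume $|Y|<|C|/32$. Regularity, (b) and (2) give

$$\frac{\rho|C||I|}{8}\le e(Y,I)\le\frac{\rho|C||I|}{16}+\frac{\rho|C||I|}{32}+\lambda|Y|,$$

and hence $\rho|C||I|\le32\lambda|Y|$. Each task in $I$ has at most two successors, and each successor accounts for at most $8\rho|C|$ requests in $X$. Thus $|X|\le16\rho|C||I|\le512\lambda|Y|$. ∎

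Consequently, there are at most $P$ pairs to be routed, and every worker is in at most $b$ of them. We say that a change of $\Gamma$ *halves* a worker if it removes the worker or shrinks its component to at most half its size. A worker can be halved in at most $\lambda$ steps of a trial.

**Lemma 5 (Route or Cut).** *Suppose we are given at most $P$ pairs of workers, each pair within one component of $\Gamma$, and every worker is in at most $b$ pairs. In polynomial time, one can find paths for some of the pairs and a set $Z$ with the following properties, where $U$ is the set of workers halved by the removal of $Z$.*

1. *Every path has at most $\Lambda$ vertices, and every worker is on at most $\Delta$ paths.*
2. *Every pair without a path has an endpoint in $U$.*
3. *$|Z|\le|U|/(8\lambda)$.*

*Proof.* We proceed in iterations. Let $m$ be the number of pairs without a path at the start of an iteration. A worker is *saturated* if it lies on $\Delta/\lambda$ paths of this iteration. As long as some pair without a path can be connected by a path of at most $\Lambda$ vertices, none of them saturated, we add such a path. If at least $m/2$ pairs get a path, we start the next iteration. There are at most $\lambda$ iterations, which gives Property 1. If all pairs get a path, we set $Z=\emptyset$.

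Otherwise, some iteration ends with more than $m/2$ remaining pairs. Let $Z_0$ be its set of saturated workers. Then

$$|Z_0|\le\frac{m\Lambda\lambda}{\Delta}=\frac{m}{32b\lambda}.$$

We remove $Z_0$. Every remaining pair whose endpoints are both still present now has distance more than $32\lambda^2$.

While some remaining pair is connected, we grow a ball around each of its two endpoints. We stop at the first radius where the number of outside neighbors of the ball is at most a $1/(16\lambda)$ fraction of its size. Until then, the size doubles at least every $16\lambda$ layers, so the radius is at most $16\lambda^2$. The two balls are therefore disjoint. We remove the outside neighbors of the smaller ball. This separates the pair and halves all workers of that ball. The ball becomes a component of diameter at most $32\lambda^2$, so it contains no remaining pair and is not touched again.

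Let $Z$ be the set of all removed workers. The chosen balls are disjoint subsets of $U$, so $|Z\setminus Z_0|\le|U|/(16\lambda)$. Every remaining pair has either lost an endpoint or lies in two different parts of its original component. In both cases it has an endpoint in $U$, which is Property 2. It follows that $|U|\ge m/(2b)$, and hence $|Z_0|\le|U|/(16\lambda)$. This proves Property 3. ∎

Next, we bound the number of irregular picks. The adversary can shape a component so that some tasks are badly represented in it. The point is that the number of such tasks does not grow with the length of the computation.

**Lemma 6 (Irregular Picks).** *A trial has at most $qB_1$ irregular picks.*

*Proof.* Consider the vertex sets of all components that occur at the start of some step. Since $\Gamma$ only shrinks, any two of them are nested or disjoint. Fix $j$ and consider those of size in $(2^{j-1},2^j]$. The maximal ones are disjoint. Those inside the same maximal set pairwise intersect, so they form a chain. Let $C^+$ and $C^-$ be the largest and the smallest set of such a chain. Then $|C^+|<2|C^-|$. Define

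$$I=\{u: e(C^-,u)\le\rho|C^-|/4\},\qquad J=\{v: e(C^+,v)>4\rho|C^+|\}.$$

The lower bound in (b) gives $(\rho|C^-|/4-\lambda)|I|\le\lambda|C^-|$. By (2), we get $|I|\le8\lambda/\rho$. The upper bound in (b) and (2) give

$$e(C^+,J)\le3\rho|C^+||J|+\lambda|C^+|\le\tfrac34e(C^+,J)+\lambda|C^+|,$$

so $e(C^+,J)\le4\lambda|C^+|$.

Suppose a pick of $v$ is found irregular in a component $C$ of the chain, because of the request $(x,u)$. If $|A_v\cap C|>8\rho|C|$, then $v\in J$. Otherwise, $|A_u\cap C|<\rho|C|/8$. For active workers, all coins of earlier levels have been tossed. Thus $e(C^-,u)\le e(C,u)=|A_u\cap C|$, and $u\in I$.

At most $2|I|$ tasks have a predecessor in $I$. The number of irregular picks in this chain is therefore at most

$$e(C^+,J)+2|I|\cdot4\rho|C^+|\le68\lambda|C^+|.$$

Summing over the disjoint sets $C^+$ and over at most $\lambda$ values of $j$ gives $68\lambda^2q$. ∎

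**Lemma 7 (Few Marks).** *A trial has at most $qB_2$ misses and marks at most $q/2$ workers.*

*Proof.* Summed over all steps, workers are halved at most $\lambda q$ times. By Lemma 5, the sets $Z$ contain at most $q/8$ workers in total, and at most $b\lambda q$ misses have no path. Every other miss blames an edge of its path. An edge is blamed in at most one step, and then by at most $\Delta$ paths. By (a), there are at most $\Delta\kappa q$ such misses. This gives $qB_2$ in total.

Every path belongs to a served request or to a miss. By (d), the paths contain at most $qB_3$ vertices in total. Together with Lemma 6, the $i$-th counters sum to at most $qB_i$ for each $i\in\{1,2,3\}$. Hence at most $q/8$ workers reach each of the three thresholds. ∎

### 3.4 The Slow Stage

A worker defers requests only for its at most $8B_1$ irregular picks and for the pick during which it leaves $\Gamma$. It thus defers at most $R$ requests in the whole trial. The adversary may still concentrate these requests on certain holders. The next lemma shows that this causes little delay.

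**Lemma 8 (Slow Stage).** *A slow stage has at most $\lambda$ sweeps, each of at most $L$ rounds.*

*Proof.* In a sweep, a worker sends at most $L$ items and receives at most $R\kappa\le L$ items. This gives the bound on the rounds.

By (b), every set $O$ of at most $g/100$ workers and every $I\subseteq V$ satisfy

$$e(O,I)\le\frac{\sigma}{20}\big(|O|+|I|\big).\tag{3}$$

Let $k=\lfloor g/100\rfloor\ge1$, so that $g\le200k$. We claim that fewer than $k$ workers are heavy in the first sweep. Suppose that $O$ is a set of $k$ heavy workers, and let $r_u$ be the number of pending requests for $u$. Then $\sum_ur_u\,e(O,u)>Lk$. On the other hand, $r_u\le2\kappa$ and $\sum_ur_u\le Rq$. Let $I$ consist of the $\lceil Rq/(2\kappa)\rceil\le Rg/(6\sigma)+1$ tasks with the largest values $e(O,u)$, or of all tasks if there are fewer. By (3),

$$\sum_ur_u\,e(O,u)\le2\kappa\,e(O,I)\le\kappa\Big(\frac{Rg}{60}+\frac{\sigma(k+1)}{10}\Big)\le\kappa(4R+\sigma)k=Lk,$$

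which is a contradiction.

Now let $O$ be the set of heavy workers of some sweep, $I$ the set of tasks with a pending request after that sweep, and $O'$ the set of heavy workers of the next sweep. No new requests appear, so $O'\subseteq O$ and (3) applies to both sets.

Every task in $I$ has at least $\sigma/5$ committee members in $O$. By (3), $|I|\le|O|/3$. Every worker in $O'$ belongs to the committees of more than $L/(2\kappa)\ge\sigma/2$ tasks in $I$. By (3), $|O'|\le|I|/9$. The number of heavy workers thus drops by a factor of at least 27 per sweep. After a sweep without heavy workers, no request is pending. ∎

### 3.5 Correctness and Work Bound

**Lemma 9 (Correctness).** *If at least $g$ honest workers of $Q$ are never marked, the target receives all outputs.*

*Proof.* By (a), there is a set $H^*$ of more than $g/2$ honest workers that are never marked and that initially induce a connected subgraph of $\Gamma$. We show by induction that the following holds after each level.

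1. No edge between two honest workers has been blamed.
2. Every task processed so far has at least $\sigma/5$ honest committee members.
3. All of these members hold the output of that task.

Consider the next level. All its requests concern earlier levels, so an honest provider holds the requested item. Any other honest worker that confirms receipt holds it as well. An honest worker following either of them on a path therefore confirms. This preserves the first statement.

It follows that $H^*$ stays inside one component, and none of its members is dismissed. All their coins of this level are tossed, and (e) gives the second statement.

Finally, consider a request $(x,u)$ of an honest worker $x$. If it is served, then $x$ holds the output of $u$. Otherwise it is deferred. At the end of the slow stage, fewer than $\sigma/5$ members of $A_u$ have not been told to answer it, so some honest member has answered. Thus $x$ can execute all tasks it picked, which is the third statement.

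In particular, the output of every final task is sent to the target by an honest worker. ∎

*Proof of Lemma 1.* Properties 1 and 2 are Lemmas 7 and 9.

For the runtime, we schedule the paths of a step hop by hop. A step then takes at most $\Lambda\Delta=\tilde O(1)$ rounds. Until a worker has finished the level or left $\Gamma$, every step serves one of its requests, defers one, or gives it a miss. Let $V_i$ be the $i$-th level and $M_i$ the largest number of misses of one worker in it. By (d), the fast stage and the execution stage of this level take $\tilde O(\rho w(V_i)+d+M_i)$ rounds. The marking rule gives $M_i\le8B_2+1$, and Lemma 7 gives $\sum_iM_i\le qB_2$.

Each slow stage takes at most $\lambda L$ rounds. All slow stages together also take no more rounds than they have transfers, which is at most $Rq\kappa$. Since $B_2=\tilde O(q/g)$ and $R\kappa\le L=\tilde O(dq/g)$, Property 3 follows.

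For the work, a worker lies on at most $8B_3+\Delta$ paths, picks $\tilde O(\rho W+d)$ tasks, and receives at most $R\kappa$ items in slow stages. These are $\tilde O((W+dq)/g)$ operations per worker. In addition, each of the at most $Rq$ deferred requests is answered by at most $2\rho h+\lambda$ honest workers, by (c). This gives the work bound. The bound for the source and the target also follows from (c). ∎

We conclude this section with the proof of the main theorem.

*Proof of Theorem 2.* The main loop runs at most $\lambda^2$ trials, so w.h.p. Lemma 1 holds for all of them. Let $h'$ be the first guess with $h'\le h$. Then $h'>h/2$.

Suppose that this guess is reached and has $g\ge\sigma$. A failed trial leaves fewer than $g$ honest workers of $Q$ unmarked. After $j$ failed trials for this guess, we therefore have

$$|Q|\le P/2^j\qquad\text{and}\qquad|Q\cap H|\ge h-jg\ge(\lambda-j)g .$$

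The second inequality keeps the loop running for all $j\le\lambda-1$. For $j=\lambda-1$, it contradicts the first. Hence some trial succeeds.

Consequently, only guesses larger than $h/2$ are used, and every trial has $g>h/(4\lambda)$ and $q\le P$. Lemma 1 yields the claimed bounds for the trials. If the algorithm reaches a guess with $g<\sigma$, then $h<2\lambda\sigma=\tilde O(1)$. In that case, letting every worker compute alone also meets the bounds.

The supervisor only computes matchings, edge colorings and breadth-first searches. It exchanges one instruction and one report per operation. ∎

## 4 Conclusion

For verifiable task graphs of bounded indegree with $W/D\ge P$, a Sybil attack slows the honest workers down by at most a polylogarithmic factor. With less parallelism, a polynomial slowdown can be forced. We have not determined its exact size. The factor multiplying the depth is $P/h$ in our upper bound and $(P/h)^{1/5}$ in our lower bound, up to logarithmic factors.

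Other questions remain as well. It would be useful to combine our bound with the $1+o(1)$ executions per task of [4], and to allow honest workers to join and leave. We also do not know whether the same throughput is possible when outputs can only be checked by recomputing them.

## A Infeasibility Results

In this appendix, each worker is honest independently with probability $1/K$, for an integer $K\ge2$. We write $h=P/K$ for the expected number of honest workers. The supervisor may know $K$. Items are opaque: an honest worker obtains an item only by receiving it or by executing its task.

A *transfer* is an instruction that a worker send an item it holds to another worker. The adversary can make a transfer *fail* unless both ends are honest. Either the sender withholds the item and reports having sent it, or the receiver discards it and reports that nothing arrived. The two cases look the same to the supervisor. Unless stated otherwise, adversarial workers follow the protocol in all other respects.

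### A.1 The Additive Work Term Is Necessary

**Theorem 10.** *Let $G$ have a single final task, and let $T<n$. If an algorithm finishes within $T$ rounds with probability at least $1/2$ against every adversary, then some adversary forces expected honest work at least $Kn/(8T)$. Moreover, $T\ge\sqrt{nP/24}\,/\,h$.*

A speedup of $n/T=\tilde\Omega(h)$ thus requires $\tilde\Omega(P)$ honest work and $n=\tilde\Omega(P)$.

*Proof.* Give every worker an independent uniform color from $\{1,\dots,K\}$, where color 1 means honest. The adversary makes exactly the transfers between different colors fail, and its workers never deliver to the target. We consider the first $T$ rounds and order the transfers within each round arbitrarily. Let $X$ be the honest work in these rounds. A worker is *isolated* until one of its transfers succeeds. Let $N$ be the number of honest workers that cease to be isolated.

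At most $2X/K$ honest workers take part in $K/2$ or more transfers. Now consider a transfer between $x$ and $y$, where $x$ is isolated and has had fewer than $K/2$ transfers. We condition on the history and on the colors of all workers except $x$. As $T<n$, the worker $x$ cannot have computed the final output. The history thus only reveals that its color differs from those of its earlier partners. So $x$ is honest with probability at most $2/K$.

If $y$ is honest, this transfer is an operation of $y$ and is counted in $X$. Hence the expected number of such transfers with two honest ends is at most $2\,\mathbb E[X]/K$. Together, $\mathbb E[N]\le4\,\mathbb E[X]/K$.

If the computation finishes, the delivered output was derived by honest workers only. Its derivation contains an execution of every task, so it involves at least $n/T>1$ workers. These are connected by successful transfers. Thus $\mathbb E[N]\ge n/(2T)$, which proves the first claim. The second follows from $\mathbb E[X]\le3Th$. ∎

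### A.2 A Polynomial Factor on the Depth Is Necessary

**Theorem 11.** *Let $K$ be sufficiently large, and let $S$ and $h$ be integers with $K\le S\le2^{\sqrt K}$ and $h\ge S^2K^3$. There is a task graph with in- and outdegree at most 2, $W=O(Sh)$ and $D=O(S\log h)$, and there is an adversary, such that every algorithm on $P=Kh$ workers needs $\Omega(SK^{1/5})$ rounds with probability at least $1/2$.*

Here $W/h+D=O(S\log h)$. Taking $S=K^c$ for an integer $c\ge1$ and $h=S^2K^3$ rules out a runtime of $\tilde O(W/h+D+K^c)$.

The idea is to silence the holders of a few items for a short time, again and again. The difficulty is that an attack ends when two honest workers happen to meet, and the supervisor could learn from these events. The adversary hides them by also ending attacks voluntarily.

*Proof.* Let

$$\tau=\lfloor K^{1/5}/4\rfloor,\quad \ell=\lceil h/\tau\rceil,\quad m=K\tau^3,\quad a=\lfloor K/(4\tau)\rfloor,\quad T=\lfloor S\tau/100\rfloor .$$

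**The task graph.** A *diamond* consists of a balanced binary out-tree from a *top* task to $\tau$ leaves, followed by a balanced binary in-tree from these leaves to a *bottom* task. It has $3\tau-2>\tau$ tasks. There is a diamond $(i,j)$ for every *lane* $i\le\ell$ and every *stage* $j\le S$.

A balanced binary in-tree joins the bottoms of stage $j$ in a task called *barrier* $j$. For $j>1$, the top of $(i,j)$ has two predecessors. One is the bottom of $(i,j-1)$, and the other is the $i$-th leaf of a balanced binary out-tree rooted at barrier $j-1$. The bounds on $W$ and $D$ follow.

**The adversary.** Let $j>\tau$, and consider the end of the round in which barrier $j-1$ is first executed. Let $Y_{i,j}$ be the set of workers that then hold an output from one of the diamonds $(i,j-\tau),\dots,(i,j-1)$. If some $Y_{i,j}$ has at most $m$ workers, none of them *touched*, the adversary takes the first such set $Y$ and *attacks* it for up to $\tau$ rounds. The members of $Y$ become touched, and so do all addressees of transfers from $Y$ during the attack.

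A *hit* is a transfer from $Y$ with two honest ends. In each round of the attack, the adversary looks at the instructions and acts as follows.

- If at least $a$ addressees outside $Y$ are honest, it *gives up* and never interferes again.
- Otherwise, it ends the attack if there is a hit. If there is none, it ends the attack with probability $(1/\tau-\pi)/(1-\pi)$, with $\pi$ defined below.
- If the attack ends, all transfers of this round succeed. If it continues, all transfers from $Y$ fail.

To define $\pi$, fix the transfers scheduled so far and the honesty of all workers outside $Y$. Redraw the honesty of the workers in $Y$ independently. Then $\pi$ is the probability of a hit in this round, given that there was none earlier in the attack. Without this condition, each round has a hit with probability at most $a/K+m/K^2\le1/(2\tau)$. The condition therefore has probability at least $1/2$, so $\pi\le1/\tau$ and the rule is well defined.

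An attack *survives* if it continues in all $\tau$ rounds.

**An attack blocks its stage.** At the start of the attack, nobody holds an output of stage $j$. The workers outside $Y$ hold nothing from the diamonds $(i,j')$ with $j'\ge j-\tau$, and they receive nothing from $Y$. By induction, after $t$ rounds of the attack they hold nothing from the diamonds $(i,j')$ with $j'\ge j-\tau+t$. So no output of diamond $(i,j)$ is transferred while the attack continues. No worker can execute that diamond alone in $\tau$ rounds. Hence barrier $j$ is not executed while the attack continues, and different attacks occupy disjoint rounds.

**Most stages are attacked.** Suppose the computation finishes within $T$ rounds and the adversary does not give up. Each worker acquires at most $2T$ items, so

$$\sum_{i,j}|Y_{i,j}|\le2PT\tau\le m\ell S/50 .$$

In all but $S/25$ of the stages $j>\tau$, at least $\ell/2$ lanes thus have $|Y_{i,j}|\le m$. At most $2mT$ workers are ever touched, and they hold items from at most $4mT^2<\ell/2$ lanes. Hence there are at least $S-\tau-S/25\ge S/2$ attacks. At most $T/\tau\le S/100$ of them survive.

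**The supervisor learns little.** Define an *ideal* process in which the adversary never gives up, and ends an attack in each round by an independent coin of bias $1/\tau$. We write $\Pr^*$ for its probabilities. A *transcript* $\theta$ lists the supervisor's coins and the decisions to end or continue attacks up to some point. It determines all instructions and all attacked sets. We claim that for every $\theta$ and every set $U$ of workers,

$$\Pr[\theta\text{ occurs without giving up, and }U\subseteq H]\ \le\ {\Pr}^*[\theta]\cdot(4\tau/K)^{|U|}.\tag{4}$$

Let $Y_1,\dots,Y_r$ be the sets attacked in $\theta$. Given $H$, the probability that $\theta$ occurs without giving up is $\alpha f_1\cdots f_r$. Here, $\alpha$ accounts for the supervisor's coins, and $f_s\in[0,1]$ is the probability of the decisions in attack $s$. Similarly, $\Pr^*[\theta]=\alpha p_1\cdots p_r$. Each $p_s$ has the form $(1-1/\tau)^t$ or $(1-1/\tau)^{t-1}/\tau$ with $t\le\tau$, so $p_s\ge1/(4\tau)$.

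The factor $f_s$ depends only on the workers touched in attack $s$. In particular, $f_1,\dots,f_{s-1}$ do not depend on the honesty of $Y_s$. By the choice of $\pi$, the average of $f_s$ over the honesty of $Y_s$ is at most $p_s$, whichever other workers are honest.

We now average over $Y_r,Y_{r-1},\dots,Y_1$ in this order. If $U\cap Y_s=\emptyset$, this contributes a factor of at most $p_s$. Otherwise, we use $f_s\le1\le4\tau p_s$ and obtain a factor of at most $4\tau p_sK^{-|U\cap Y_s|}$. Each remaining member of $U$ contributes $1/K$. This proves (4).

**Completing the proof.** In any round, the transcript determines at most $m$ addressees. We apply (4) to all their subsets of size $a$ and sum over transcripts. The adversary thus gives up in a given round with probability at most

$$\binom ma\Big(\frac{4\tau}{K}\Big)^a\le\Big(\frac{4\mathrm e\,m\tau}{aK}\Big)^a\le\Big(\frac{32\,\mathrm e\,\tau^5}{K}\Big)^a\le2^{-a}.$$

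Since $a=\Omega(K^{4/5})$ and $T\le K2^{\sqrt K}$, it gives up within $T$ rounds with probability $o(1)$ as $K\to\infty$.

In the ideal process, each attack survives with probability at least $1/4$, independently of the past. By (1), the probability that there are at least $S/2$ attacks of which at most $S/100$ survive is $2^{-\Omega(S)}$. By (4) with $U=\emptyset$, the same bound holds in the real process for executions without giving up. The computation therefore finishes within $T=\Omega(SK^{1/5})$ rounds with probability $o(1)$. ∎
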